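\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Feedback Requirements of Decentralized Multihypothesis Sequential Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies the feedback needed to test $M\ge2$ simple hypotheses sequentially, when a sensor that keeps no record of its past data sends quantized observations to a fusion center. All Kullback--Leibler divergences are assumed finite. Wang and Mei obtained asymptotically Bayes tests with a feedback message of $\log_2M$ bits. We prove that this amount cannot be reduced in \emph{any} model of full rank, meaning that the vector of $M-1$ likelihood ratios has a density and its support is the closure of a connected open set. In such a model, for every finite sensor alphabet, the feedback of an asymptotically Bayes test must identify the true hypothesis. The same holds for any $M$ normal means on the line with binary sensor messages. We also find the first-order Bayes risk when only $F<M$ feedback messages are available. Its worst-case ratio to the unrestricted risk is exactly $M^{-1}\sum_{i=1}^M\lceil i/F\rceil$. Finally, some condition on the model is needed for feedback to help. For every $M\ge3$ we construct analytic densities with monotone likelihood ratios for which, with binary sensor messages, one fixed threshold gives an asymptotically Bayes test.
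\end{abstract}

\section{Introduction}

Sequential tests of several hypotheses are used to locate a radar target and to acquire a spread-spectrum code, and their centralized theory is well developed; see Baum and Veeravalli \cite{bv} and Dragalin, Tartakovsky and Veeravalli \cite{dtv}. In the decentralized problem of Veeravalli, Ba\c{s}ar and Poor \cite{vbp}, the fusion center sees only quantized observations, but it can retune the quantizer over a feedback link. We ask how much has to be sent over that link.

For two hypotheses, Nguyen, Wainwright and Jordan \cite{nwj} showed that stationary quantizers can be asymptotically suboptimal, and Mei \cite{mei} gave asymptotically Bayes tests that switch quantizers once. Wang and Mei \cite{wm,wm2} treated $M$ hypotheses. Their fusion center reports a preliminary decision in $\log_2M$ bits, and the sensor then uses a ``maximin quantizer'' for the reported hypothesis. They do not show that this many bits are needed. In \cite{wm} they also state the expectation that no stationary quantizer can be asymptotically optimal. For general controlled experiments, Naghshvar and Javidi \cite{nj} showed that adaptation gives a first-order gain over a fixed randomized action, unless one such action is maximin for all hypotheses. These works leave open when different hypotheses can share a quantizer. With a fixed sample size, feedback often fails to improve the error exponent at all; see Tay \cite{tay}.

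Our main result is a converse that holds model by model. In a model of full rank, a quantizer that is optimal for two hypotheses produces the same message distribution under both (Theorem~\ref{thm:sep}). Hence no two hypotheses have a common maximin quantizer, even a randomized one. We deduce that the feedback of every asymptotically Bayes test, with any number of stages, reveals the true hypothesis (Theorem~\ref{thm:main}). Even $M-1$ possible feedback messages are too few. The result covers any $M$ affinely independent signals in nondegenerate Gaussian noise. A separate argument covers normal means on the line with binary messages, which include the example of \cite{wm}. We then show that the expectation about stationary quantizers, although true in these models, is false for every $M\ge3$ under the assumptions of \cite{wm} alone.

The new step is a formula that recovers, from a boundary between two cells of an optimal quantizer, the odds of those cells under the hypothesis for which the quantizer was designed. Its proof combines the optimality conditions behind the unambiguous likelihood quantizers of Tsitsiklis \cite{tsi} with a sign-change argument from the theory of total positivity \cite{kar}. The passage from information numbers to sample sizes follows Chernoff \cite{che} and Kiefer and Sacks \cite{ks}.

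Section II formulates the problem. Section III finds the first-order Bayes risk with $F$ feedback messages and bounds the loss. Section IV proves the converse. Section V treats normal means, constructs the models that need no feedback, and shows that the bound on the loss is sharp.

\section{Notation and Problem Formulation}

A sensor observes i.i.d.\ variables $X_1,X_2,\dots$. Under hypothesis $m\in\{0,\dots,M-1\}$ their distribution is $\PP_m$, with density or mass function $f_m$. The following condition is in force throughout. It makes the distributions mutually absolutely continuous.

\begin{assumption}\label{ass:kl}
For all $m\ne j$, \ $0<\EE_m[\log(f_m(X)/f_j(X))]<\infty$.
\end{assumption}

Fix $l\ge2$. A \emph{quantizer} is a measurable map $\phi$ from the sample space to $\{0,\dots,l-1\}$, and its \emph{cells} are the sets $\{\phi=u\}$. Put
\[
p_m(u;\phi)=\PP_m(\phi(X)=u),\qquad
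I(m,j;\phi)=\sum_u p_m(u;\phi)\log\frac{p_m(u;\phi)}{p_j(u;\phi)} .
\]
We write $p_m(u)$ when $\phi$ is understood. As in \cite{wm}, a \emph{randomized quantizer} $\bar\phi$ is a countable mixture of quantizers, and $I(m,j;\bar\phi)$ is the corresponding average. It is \emph{maximin for $m$} if it attains
\[
I(m)=\sup_{\bar\phi}\min_{j\ne m}I(m,j;\bar\phi)\in(0,\infty).
\]

The sensor and the fusion center may share a random seed $\xi$, independent of the hypothesis and the data. At time $n$ the sensor sends $U_n=\phi_n(X_n)$, and the fusion center returns a function $V_n$ of $(\xi,U_1,\dots,U_n)$. The quantizer $\phi_n$ may depend on $n$, $\xi$ and $V_1,\dots,V_{n-1}$. Thus we let the sensor remember its feedback. As in \cite{wm}, it has no other record of its past observations or messages. At a stopping time $N$ the fusion center makes a decision $D$.

Given a prior $\pi$ with all $\pi_m>0$, losses $W(m,j)>0$ for $j\neq m$, and a sampling cost $c$, the risk of a test $\delta$ is
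\[
\mathcal R_c(\delta)=\sum_m\pi_m\Big(c\,\EE_mN+\sum_{j\ne m}W(m,j)\PP_m(D=j)\Big).
\]
Write $L=|\log c|$. As $c\to0$, the minimal risk is $(1+o(1))\,cL\sum_m\pi_m/I(m)$ \cite{wm,wm2}; this also follows from Section III. A family of tests with this risk is \emph{asymptotically Bayes}.

The feedback functions are defined for every $n$, so a test determines an infinite sequence $V=(V_1,V_2,\dots)$. The designer chooses freely how $V$ continues after time $N$, and so is not charged for the order to stop.

\begin{definition}
A test \emph{uses $F$ feedback messages} if, for each value of $\xi$, the sequence $V$ takes at most $F$ values.
\end{definition}

This count includes any information carried by the timing of the feedback. The case $F=1$ contains every test with a stationary quantizer, randomized or not.

\medskip
\textit{Problem:} Find the first-order minimal risk among tests that use $F$ feedback messages, and the least $F$ for which such tests can be asymptotically Bayes.
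\medskip

The answer to the second question involves the likelihood ratio vector $Y=(f_j(X)/f_0(X))_{j=0}^{M-1}$. It lies in the affine space $\mathbb A=\{y\in\RR^M:y_0=1\}$, which we identify with $\RR^{M-1}$.

\begin{definition}
The model has \emph{full rank} if, under $\PP_0$, the vector $Y$ has a Lebesgue density on $\mathbb A$ and its support is the closure of a connected open set $\Omega\subset\mathbb A$.
\end{definition}

For example, if $\PP_m=N(\mu_m,\Sigma)$ with $\Sigma$ nonsingular and the $\mu_m$ affinely independent, then $(\log Y_j)_{j\ge1}$ is a nondegenerate normal vector, and the model has full rank. Full rank implies the condition used in \cite{wm},
\begin{equation}\label{eq:li}
\PP_0\Big(\sum_ja_jf_j(X)=0\Big)=0\quad\text{for all }a\in\RR^M\setminus\{0\}.
\end{equation}
Condition \eqref{eq:li} in turn implies that the $\PP_m$ are atomless.

\section{Tests with $F$ Feedback Messages}

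Each feedback sequence selects one sequence of quantizers. We describe these sequences on the time scale $L$. A \emph{schedule} is a quantizer-valued step function $t\mapsto\phi(t)$ on $(0,\infty)$, with finitely many steps in each bounded interval. Let $\mathcal T$ be the set of vectors $T\in(0,\infty]^M$ for which some single schedule satisfies
\begin{equation}\label{eq:delay}
\int_0^{T_m}I(m,j;\phi(t))\,dt\ge1\quad\text{whenever }T_m<\infty\text{ and }j\ne m .
\end{equation}
A time average of a schedule is a randomized quantizer, so $T_m\ge1/I(m)$. Define
\[
\Gamma_F=\inf_{T^1,\dots,T^F\in\mathcal T}\ \sum_m\pi_m\min_{1\le v\le F}T^v_m .
\]

Take $\varepsilon>0$ and vectors $T^1,\dots,T^F$ for which this sum is finite, with schedules $\phi^1,\dots,\phi^F$. Let $v(m)$ minimize $T_m^v$, and let $t^*$ be the largest finite coordinate of these vectors. A \emph{cycle} uses each of the quantizers $\one\{f_m>f_j\}$, $m<j$, once. The test $\delta_F(c)$ runs as follows.
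\begin{enumerate}
\item The sensor runs $\lceil\sqrt L\rceil$ cycles. The fusion center then computes the maximum likelihood estimate $\hat m$ and sends $v=v(\hat m)$.
\item For $i=1,\dots,\lceil(1+\varepsilon)Lt^*\rceil$, the sensor uses $\phi^v(i/((1+\varepsilon)L))$.
\item After that, the sensor runs cycles indefinitely.
\end{enumerate}
Let
\[
S_n(m,j)=\sum_{i\le n}\log\frac{p_m(U_i;\phi_i)}{p_j(U_i;\phi_i)} .
\]
The test stops and decides $m$ as soon as $S_n(m,j)\ge L$ for all $j\ne m$. The third stage protects against a wrong preliminary decision.

\begin{theorem}\label{thm:risk}
As $c\to0$, the infimum of $\mathcal R_c(\delta)$ over tests that use $F$ feedback messages is $(\Gamma_F+o(1))\,cL$.
\end{theorem}

The lower bound rests on a lemma that applies to all tests. For $\varepsilon\in(0,1)$, let
\begin{equation}\label{eq:tau}
\tau_m=\inf\Big\{n:\ \sum_{i\le n}I(m,j;\phi_i)\ge(1-\varepsilon)L\ \text{ for all }j\ne m\Big\}.
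\end{equation}
The vector $\tau$ is a function of $(V,\xi)$. The schedule $t\mapsto\phi_{\lceil(1-\varepsilon)Lt\rceil}$ shows that $\tau/((1-\varepsilon)L)\in\mathcal T$.

\begin{lemma}\label{lem:time}
Suppose that a family of tests has all error probabilities $O(cL)$. Then, for fixed $\varepsilon\in(0,1)$ and $K<\infty$,
\[
\EE_mN\ge\EE_m\min\{\tau_m,KL\}-o(L).
\]
\end{lemma}

\begin{proof}
Let $Z=\log(p_m(\phi(X))/p_j(\phi(X)))$. We first show that
\[
\omega(t):=\sup_\phi\EE_m[|Z|;|Z|>t]\to0\quad\text{as }t\to\infty.
\]
The negative tail satisfies $\PP_m(Z<-t)\le e^{-t}$. Hence $\EE_mZ^+\le1+\EE_m\log(f_m/f_j)$, and $\PP_m(Z>t)\to0$ uniformly in $\phi$. By the log-sum inequality, $\EE_m[Z;Z>t]\le\EE_m[\log(f_m/f_j);Z>t]$. This tends to $0$ uniformly because $\log(f_m/f_j)$ is integrable.

Under $\PP_m$, the process $Q_n=S_n(m,j)-\sum_{i\le n}I(m,j;\phi_i)$ is a martingale. Truncating the increments of $S_n$ at level $t$ and using Doob's inequality gives
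\[
\EE_m\max_{n\le KL}|Q_n|\le2t\sqrt{KL}+2KL\,\omega(t).
\]
Since $t$ is arbitrary, the left side is $o(L)$.

If $N<\min\{\tau_m,KL\}$, then $\sum_{i\le N}I(m,j;\phi_i)<(1-\varepsilon)L$ for some $j\ne m$. For that $j$, one of three events occurs: $D\ne m$; or $\max_{n\le KL}|Q_n|>\varepsilon L/2$; or $D=m$ and $S_N(m,j)\le(1-\varepsilon/2)L$. The first two have probability $o(1)$. By a change of measure, the third has probability at most $e^{(1-\varepsilon/2)L}\PP_j(D=m)=o(1)$. Thus $\PP_m(N<\min\{\tau_m,KL\})\to0$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
For $\delta_F(c)$, a change of measure gives $\PP_j(D=m)\le c$ for $j\ne m$. A cycle distinguishes every pair of hypotheses, so $\PP_m(\hat m=m)\to1$. Apply the law of large numbers to the finitely many steps of the schedule. By \eqref{eq:delay},
\[
\PP_m\big(N\le(1+2\varepsilon)L\,T_m^{v(m)}\big)\to1 .
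\]
Each observation multiplies $e^{-S_n(m,j)/2}$ by a factor of conditional $\PP_m$-mean at most $1$. Over a whole cycle this mean is at most some $\beta<1$. By Markov's inequality, the test lasts beyond $k$ cycles of the third stage with probability at most $Me^{L/2}\beta^k$. So $N/L$ is uniformly integrable, and $\limsup\EE_mN/L\le(1+2\varepsilon)T_m^{v(m)}$. This proves the upper bound.

For the lower bound we need only consider tests of risk $O(cL)$, to which Lemma~\ref{lem:time} applies. Given $\xi$, the vector $\tau$ has at most $F$ possible values $\tau^1,\dots,\tau^F$. With $K=\Gamma_F/\min_m\pi_m$ we have, for every $\xi$,
\[
\sum_m\pi_m\min\{\min_v\tau^v_m,\,KL\}\ge(1-\varepsilon)L\,\Gamma_F .
\]
The law of $\xi$ is the same under all hypotheses, so $\sum_m\pi_m\EE_mN\ge(1-\varepsilon)L\Gamma_F-o(L)$.
\end{proof}

The next theorem gives the exact range of the loss caused by a shortage of feedback.

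\begin{theorem}\label{thm:price}
We have $\Gamma_M=\sum_m\pi_m/I(m)$ and, for $1\le F\le M$,
\begin{equation}\label{eq:price}
1\le\frac{\Gamma_F}{\Gamma_M}\le\rho(M,F):=\frac1M\sum_{i=1}^M\Big\lceil\frac iF\Big\rceil .
\end{equation}
For every $M$, $F$ and $l$, the two bounds are the infimum and the supremum of $\Gamma_F/\Gamma_M$ over models of full rank with the uniform prior.
\end{theorem}

\begin{proof}
Since $T_m\ge1/I(m)$ on $\mathcal T$, we have $\Gamma_F\ge\sum_m\pi_m/I(m)$. Take $t_m>1/I(m)$. By time sharing, there is a block of length $t_m$ in which $\int I(m,j;\phi(t))\,dt\ge1$ for all $j\ne m$.

For a group $\mathcal G$ of hypotheses, run their blocks in decreasing order of $\pi_m/t_m$, which is Smith's rule \cite{smi}. If $m$ precedes $j$, then $\pi_jt_m\le\pi_mt_j$, so
\[
\pi_jt_m\le\sqrt{\pi_mt_m\,\pi_jt_j}\le(\pi_mt_m+\pi_jt_j)/2 .
\]
The completion times therefore satisfy $\sum_{m\in\mathcal G}\pi_mT_m\le\frac{|\mathcal G|+1}2\sum_{m\in\mathcal G}\pi_mt_m$.

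Now divide the hypotheses uniformly at random into $F$ groups whose sizes $g_v$ differ by at most one. The expected multiplier of each $\pi_mt_m$ is $\sum_vg_v(g_v+1)/(2M)=\rho(M,F)$. Letting $t_m\downarrow1/I(m)$ gives $\Gamma_F\le\rho(M,F)\sum_m\pi_m/I(m)$. Since $\rho(M,M)=1$, this proves the formula for $\Gamma_M$ and \eqref{eq:price}. Sharpness is proved in Section V-C.
\end{proof}

When $F$ divides $M$, we have $\rho(M,F)=(M/F+1)/2$. In particular, for even $M$, saving one bit of feedback raises the risk by one half in the worst case.

\section{Separating the Maximin Quantizers}

We now show that the first inequality in \eqref{eq:price} is strict whenever $F<M$ and the model has full rank. By the minimax theorem, for each $m$ there is a probability vector $\lambda^m$ on $\{j:j\ne m\}$ such that
\begin{equation}\label{eq:dual}
\sup_\phi\sum_{j\ne m}\lambda^m_jI(m,j;\phi)=I(m).
\end{equation}
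Given such weights, put $\Delta_m(\phi)=I(m)-\sum_j\lambda_j^mI(m,j;\phi)\ge0$, and call $\phi$ \emph{optimal for $m$} if $\Delta_m(\phi)=0$. Every component of a maximin quantizer for $m$ is optimal for $m$.

\begin{definition}
The model is \emph{separated} if the $\PP_m$ are atomless and the weights in \eqref{eq:dual} can be chosen with the following property: if $\phi$ is optimal for two different hypotheses $m$ and $m'$, then $p_m(\cdot\,;\phi)=p_{m'}(\cdot\,;\phi)$.
\end{definition}

In a separated model no $\bar\phi$ is maximin for both $m$ and $m'$, because it would have $I(m,m';\bar\phi)=0$.

\begin{theorem}\label{thm:sep}
For every $M\ge2$ and $l\ge2$, every model of full rank is separated.
\end{theorem}

The proof uses two lemmas. In both, $m$ is fixed, $\lambda$ is any probability vector on $\{j:j\ne m\}$, and $\phi$ maximizes $J(\phi)=\sum_j\lambda_jI(m,j;\phi)$. The first is a form of the optimality condition in \cite{tsi}. We prove it because we need the coefficients.

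\begin{lemma}\label{lem:ulq}
Assume \eqref{eq:li}. Then all $l$ cells of $\phi$ have positive probability. With $z_{ju}=p_m(u)/p_j(u)$, the linear forms
\[
b_u(y)=\sum_{j\ne m}\lambda_j\big[y_m(1+\log z_{ju})-y_jz_{ju}\big],\qquad y\in\RR^M,
\]
are distinct, and almost surely $\phi(X)$ is the unique $u$ that maximizes $b_u(Y)$.
\end{lemma}

\begin{proof}
Pick $j$ with $\lambda_j>0$. By \eqref{eq:li}, the ratio $f_m/f_j$ is not constant on any cell of positive probability. By the log-sum inequality, splitting such a cell $u$ according to whether $f_m/f_j>z_{ju}$ increases $J$ strictly. Hence a maximizer has no unused label. If $b_u=b_v$ with $u\ne v$, then $z_{ju}=z_{jv}$ whenever $\lambda_j>0$. Merging the two cells would give a maximizer with an unused label, so the forms are distinct.

For $s,t,z>0$ we have $s\log(s/t)\ge s(1+\log z)-tz$, with equality at $z=s/t$. Summing over cells gives $J(\phi')\ge\EE_0[b_{\phi'(X)}(Y)]$ for every quantizer $\phi'$, with equality for $\phi'=\phi$. If $\phi'(X)$ maximizes $b_u(Y)$, then
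\[
J(\phi)\ge J(\phi')\ge\EE_0\max_ub_u(Y)\ge\EE_0[b_{\phi(X)}(Y)]=J(\phi).
\]
So $\phi(X)$ is almost surely a maximizer. Ties have probability zero by \eqref{eq:li}.
\end{proof}

For $r,t>0$, let $\kappa(r,t)=(\log r-\log t)/(r-t)$, with $\kappa(t,t)=1/t$.

\begin{lemma}\label{lem:zero}
Assume \eqref{eq:li} and fix labels $u\ne v$. Write $b_u(y)-b_v(y)=\sum_ja_jy_j$ and $r_j=p_j(u)/p_j(v)$. Then the only zero on $(0,\infty)$ of
\begin{equation}\label{eq:psi}
\Psi(t)=\sum_{j=0}^{M-1}a_j\,p_j(u)\,\kappa(r_j,t)
\end{equation}
is $t=r_m$.
\end{lemma}

\begin{proof}
The definition of the forms gives
\begin{equation}\label{eq:coef}
a_jp_j(u)=\lambda_j\,p_m(v)\,(r_j-r_m)\quad(j\ne m),\qquad
a_m=\sum_{j\ne m}\lambda_j(\log r_m-\log r_j).
\end{equation}
At $t=r_m$, the terms of \eqref{eq:psi} with $j\ne m$ therefore sum to $-p_m(v)a_m$. The term $j=m$ is $a_mp_m(u)/r_m=p_m(v)a_m$. Thus $\Psi(r_m)=0$.

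By \eqref{eq:coef}, $a_j(r_j-r_m)\ge0$ for all $j$. At least one of these inequalities is strict, since otherwise \eqref{eq:coef} gives $a=0$, contrary to Lemma~\ref{lem:ulq}.

Fix $t\ne r_m$ and put $h(r)=\kappa(r,t)/\kappa(r,r_m)$. We have $\kappa(e^x,e^y)=e^{-(x+y)/2}k(x-y)$, where $k(z)=z/(2\sinh(z/2))$ and $k(0)=1$. For $z\ne0$,
\[
(\log k)''(z)=\frac1{4\sinh^2(z/2)}-\frac1{z^2}<0 .
\]
Hence $(\log k)'$ is strictly decreasing. The derivative of $\log h(e^x)$ is $(\log k)'(x-\log t)-(\log k)'(x-\log r_m)$, so $h$ is strictly monotone. Using $\Psi(r_m)=0$, we can write
\[
\Psi(t)=\sum_ja_jp_j(u)\,\kappa(r_j,r_m)\,[h(r_j)-h(r_m)].
\]
All nonzero terms have the same sign, and there is at least one. So $\Psi(t)\ne0$.
\end{proof}

Formula \eqref{eq:psi} involves only the cell probabilities and the normal vector $a$. If the boundary between the two cells determines $a$ up to a scalar, then it determines the zero of $\Psi$, whichever hypothesis and weights were used to design $\phi$. Full rank supplies enough such boundaries.

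\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Let $\phi$ be optimal for $m$ and for $m'$, and let $b_u$ and $b'_u$ be the two families of forms given by Lemma~\ref{lem:ulq}. Put
\[
C_u=\{y\in\mathbb A:b_u(y)>b_v(y)\text{ for all }v\ne u\},
\]
and define $C'_u$ likewise. The events $\{\phi(X)=u\}$, $\{Y\in C_u\}$ and $\{Y\in C'_u\}$ agree almost surely and have positive probability. So each open set $C_u$ meets $\Omega$. For $v\ne u$, the set $C_u\cap C'_v\cap\Omega$ is open and has probability zero, so it is empty. Since $\bigcup_vC'_v$ is dense in $\mathbb A$,
\begin{equation}\label{eq:incl}
C_u\cap\Omega\subset\overline{C'_u}.
\end{equation}

Call two labels $u\ne v$ \emph{adjacent} if some $y^*\in\Omega$ has $b_u(y^*)=b_v(y^*)>b_w(y^*)$ for all other $w$. We claim that the adjacency graph is connected. No three of the forms are collinear, because the middle one could never be the unique maximum. Thus the points of $\mathbb A$ at which three forms agree lie in finitely many affine subspaces of codimension at least two. Removing them from $\Omega$ leaves a connected set $\Omega'$ that is dense in $\Omega$. For a nonempty proper set $S$ of labels, the function $\max_{u\in S}b_u-\max_{v\notin S}b_v$ takes both signs on $\Omega'$. It therefore vanishes somewhere on $\Omega'$, and this gives an edge leaving $S$. The claim follows.

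Let $u$ and $v$ be adjacent at $y^*$, and put $a=b_u-b_v$ and $a'=b'_u-b'_v$. In a small ball $O\subset\Omega$ around $y^*$, the points with $a>0$ belong to $C_u$ and those with $a<0$ belong to $C_v$. By \eqref{eq:incl}, $a'\ge0$ on the first half-ball and $a'\le0$ on the second. So $a'$ vanishes on $O\cap\{a=0\}$. This set has affine dimension $M-2$ and lies in $\mathbb A$, so its linear span is the whole kernel of $a$. Hence $a'$ is a nonzero multiple of $a$.

The two functions \eqref{eq:psi} are therefore proportional and have the same zero. By Lemma~\ref{lem:zero},
\[
p_m(u)/p_m(v)=p_{m'}(u)/p_{m'}(v).
\]
This holds along every edge of a connected graph, so the probability vectors $p_m$ and $p_{m'}$ are equal.
\end{proof}

We can now bound the feedback of an arbitrary test.

\begin{theorem}\label{thm:main}
Suppose that the model is separated, as it is when it has full rank. There is a constant $\gamma>0$, depending only on the model and on $l$, such that the following hold.
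\begin{enumerate}
\item[(a)] For every $F<M$, \ $\Gamma_F\ge\Gamma_M+\gamma\min_m(\pi_m/I(m))$. Hence asymptotically Bayes tests with $F$ feedback messages exist if and only if $F\ge M$.
\item[(b)] For every family of tests with error probabilities $O(cL)$, there are estimators $\hat\theta=\hat\theta_c(V,\xi)$ such that, for all $m$,
\[
\EE_mN\ge\frac L{I(m)}\Big(1+\gamma\,\PP_m(\hat\theta\ne m)-o(1)\Big).
\]
\item[(c)] If the family is asymptotically Bayes, then $\PP_m(\hat\theta\ne m)\to0$ for all $m$. The mutual information between the hypothesis and $V$, given $\xi$, tends to the entropy of $\pi$, which is $\log_2M$ bits for the uniform prior.
\end{enumerate}
\end{theorem}

\begin{proof}
For finitely many atomless probability measures, the matrices $(\PP_j(A_u))_{j,u}$ of measurable partitions $(A_0,\dots,A_{l-1})$ form a compact set \cite{dww}. Each $I(m,j;\cdot)$ is continuous on this set. This needs checking only when the probability of a cell $A$ tends to zero, and then
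\[
-\PP_j(A)\le\PP_m(A)\log\frac{\PP_m(A)}{\PP_j(A)}\le\EE_m\big[|\log(f_m/f_j)|;A\big],
\]
where both bounds tend to zero.

By separation, $\Delta_m+\Delta_{m'}$ is positive on the compact set where $I(m,m';\phi)\ge I(m)/2$. So there is $C<\infty$ such that, for all $\phi$ and all $m\ne m'$,
\begin{equation}\label{eq:gap}
I(m,m';\phi)\le\tfrac12I(m)+C\big(\Delta_m(\phi)+\Delta_{m'}(\phi)\big).
\end{equation}
Set $\gamma=1/(4C+2)$. We claim that
\begin{equation}\label{eq:one}
\text{for each }T\in\mathcal T,\text{ at most one }m\text{ has }I(m)T_m\le1+\gamma .
\end{equation}
Suppose that $m$ and $m'$ both do, with $T_m\le T_{m'}$. By \eqref{eq:delay}, $\int_0^{T_m}\Delta_m(\phi(t))\,dt\le I(m)T_m-1\le\gamma$, and likewise for $m'$. Integrating \eqref{eq:gap} over $(0,T_m)$ gives the contradiction $1\le(1+\gamma)/2+2C\gamma<1$.

If $F<M$ and $T^1,\dots,T^F\in\mathcal T$, then by \eqref{eq:one} some $m$ has $\min_vT^v_m>(1+\gamma)/I(m)$. Together with Theorems~\ref{thm:risk} and~\ref{thm:price}, this proves (a).

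For (b), let $\hat\theta$ minimize $I(m)\tau_m$, with $\tau$ as in \eqref{eq:tau}. By \eqref{eq:one},
\[
I(m)\tau_m\ge(1-\varepsilon)L\,\big(1+\gamma\one\{\hat\theta\ne m\}\big).
\]
Apply Lemma~\ref{lem:time} with $K=(1+\gamma)/\min_mI(m)$, and let $\varepsilon\to0$ sufficiently slowly as $c\to0$. Part (c) follows by averaging (b) over $\pi$ and applying Fano's inequality.
\end{proof}

\section{Examples}

\subsection{Normal means on the line}

For $M\ge3$, the scalar normal model does not have full rank, because $Y$ lies on a curve. The converse holds nevertheless.

\begin{theorem}\label{thm:normal}
Let $l=2$ and $\PP_m=N(\mu_m,1)$, with $\mu_0<\dots<\mu_{M-1}$. The weights in \eqref{eq:dual} can be chosen so that no quantizer is optimal for two hypotheses. In particular, the model is separated and Theorem~\ref{thm:main} applies.
\end{theorem}

\begin{proof}
\emph{Choice of weights.} Let $\lambda^m$ be minimax weights for the reduced problem in which the only alternatives to $m$ are its neighbors $m\pm1$. Condition \eqref{eq:li} holds. By Lemma~\ref{lem:ulq}, a maximizer for these weights is the indicator of
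\[
\Big\{x:\ a_{m-1}\frac{f_{m-1}(x)}{f_m(x)}+a_m+a_{m+1}\frac{f_{m+1}(x)}{f_m(x)}>0\Big\},
\]
where a missing neighbor has coefficient zero. If $a_{m-1}a_{m+1}\le0$, this set is a half-line. Otherwise we may exchange the labels so that both coefficients are negative. The set is then a bounded interval, and \eqref{eq:coef} gives $p_{m\pm1}(1)<p_m(1)$. The probability of an interval decreases strictly with the distance from the mean to its center. So the center is strictly closer to $\mu_m$ than to any other mean.

In both cases $p_j(1)$ is monotone in $j$ on $\{j\le m\}$ and on $\{j\ge m\}$. Hence $I(m,j;\phi)$ increases as $j$ moves away from $m$. The reduced problem has a maximin quantizer, by the compactness used for Theorem~\ref{thm:main}, and all its components are of this kind. The reduced and full problems therefore have the same value, and $\lambda^m$ satisfies \eqref{eq:dual}. It remains to show that an optimal threshold is also strictly closer to $\mu_m$ than to any other mean.

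\emph{A normal inequality.} Let $Z$ be standard normal, with density $g$ and distribution function $G$, and put $s=\log(G/(1-G))$. We claim that, for $y>0$,
\begin{equation}\label{eq:normal}
\frac{s''(y)}{s'(y)}=\frac{g(y)}{1-G(y)}-\frac{g(y)}{G(y)}-y<\EE[Z\mid0<Z<y].
\end{equation}
For $y\ge1.6$, the Mills ratio bound $g/(1-G)<y+1/y$ makes the left side smaller than $0.625$. The right side is at least $\EE[Z\mid0<Z<1.6]>0.64$.

For $y\le1.6$, put $q=2G(y)-1$ and $z=2y^2/\pi$, so that $z<12(\pi-3)$. We use P\'olya's inequality $q^2\le1-e^{-z}$ \cite{pol} and the bound $1-e^{-z}=2e^{-z/2}\sinh(z/2)\le ze^{-z/2+z^2/24}$. They give
\[
\frac g{1-G}-\frac gG=\frac{4gq}{1-q^2}\le\frac{4y}\pi\exp\Big(-\frac{(\pi-3)z}4+\frac{z^2}{48}\Big)\le\frac{4y}\pi .
\]
So the left side of \eqref{eq:normal} is below $0.274y$. The right side is at least $(1-e^{-y^2/2})/y\ge y(1-e^{-1.28})/2.56>0.28y$. This proves \eqref{eq:normal}.

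Put $\sigma=\sqrt{G(1-G)}$ and $w=g/\sigma$. The function $w$ is even. By \eqref{eq:normal}, $(\log w^2)'(y)=-y+s''(y)/s'(y)<0$ for $y>0$, so $w(y)$ decreases in $|y|$.

\emph{Location of the threshold.} Consider $\phi_t=\one\{X>t\}$ with $t\ge(\mu_m+\mu_{m+1})/2$. Put $x=t-\mu_m>0$, $y=t-\mu_{m+1}$ and $\zeta=s(x)-s(y)>0$. Since $G(x)-G(y)=2\sigma(x)\sigma(y)\sinh(\zeta/2)$ and $|y|\le x$,
\[
\frac d{dt}I(m,m+1;\phi_t)=g(x)\zeta-s'(y)[G(x)-G(y)]
=\sigma(x)\big[w(x)\zeta-2w(y)\sinh(\zeta/2)\big]<0 .
\]
If $m\ge1$, we also have
\[
I(m,m-1;\phi_t)=\int_0^{\mu_m-\mu_{m-1}}[G(x+b)-G(x)]\,s'(x+b)\,db .
\]
The logarithmic derivative of the integrand with respect to $x$ is $(s''/s')(x+b)-\EE[Z\mid x<Z<x+b]$, which is negative by \eqref{eq:normal}. Both divergences thus have negative derivatives at $t$, so $\phi_t$ is not optimal for $m$. By reflection, no $t\le(\mu_{m-1}+\mu_m)/2$ is optimal for $m$ either.
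\end{proof}

In this model we can also bound the size of each individual feedback symbol, when the sensor sees only the latest one as in \cite{wm}.

\begin{corollary}\label{cor:step}
In the setting of Theorem~\ref{thm:normal}, suppose that $\phi_n$ depends only on $n$, $\xi$ and $V_{n-1}$, and that each $V_n$ takes fewer than $M$ values. Then no family of tests is asymptotically Bayes, even if new feedback is sent at every step.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:normal} and compactness, there is $\eta>0$ such that each quantizer has $\Delta_m<\eta$ for at most one $m$. Let $n^*=\lfloor L/(2\max_mI(m))\rfloor$. Let $d_m(\xi)$ be the sum, over $n\le n^*$, of the least value of $\Delta_m$ among the quantizers available at time $n$. Fewer than $M$ are available at each time, so $\sum_md_m(\xi)\ge\eta n^*$.

For $\varepsilon\le1/2$ we have $\tau_m\ge n^*$, and hence $I(m)\tau_m\ge(1-\varepsilon)L+d_m(\xi)$. Also $d_m(\xi)\le L/2$. For an asymptotically Bayes family, Lemma~\ref{lem:time} therefore gives $I(m)\EE_mN\ge L+\EE\,d_m(\xi)-o(L)$ for all $m$. Then $\sum_m\pi_m\EE_mN$ exceeds $L\Gamma_M$ by a fixed positive multiple of $L$, a contradiction.
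\end{proof}

\subsection{Models that need no feedback}

When $Y$ lies on a curve, the boundary of a threshold quantizer is a single point. For $M\ge3$, a point does not determine the normal vector in Lemma~\ref{lem:zero}. The next construction uses this freedom.

\begin{theorem}\label{thm:counter}
Let $l=2$ and $M\ge3$. There are positive real-analytic densities $f_0,\dots,f_{M-1}$ on $\RR$ that satisfy Assumption~\ref{ass:kl} and \eqref{eq:li}, with each $f_{m+1}/f_m$ strictly increasing, such that $\phi^*=\one\{X>0\}$ is maximin for every hypothesis. The stationary quantizer $\phi^*$, with the stopping rule of Section III, is then asymptotically Bayes for every positive prior.
\end{theorem}

\begin{proof}
We construct the densities on $[-1,1]$. The map $\operatorname{artanh}$ then carries them to $\RR$. Let $d(p\|q)$ denote the divergence between Bernoulli distributions.

\emph{Cell probabilities.} Set $(p_0,p_1,p_2)=(1/4,1/2,3/4)$. Choose $p_2<p_3<\dots<p_{M-1}<1$ successively so that $d(p_m\|p_{m+1})\ge d(p_m\|p_{m-1})$ for $2\le m\le M-2$. Let $\lambda^0$ be concentrated on $1$, let $\lambda^1$ be uniform on $\{0,2\}$, and let $\lambda^m$ be concentrated on $m-1$ for $m\ge2$. Put $H_m(z)=\sum_j\lambda_j^md(z_m\|z_j)$. Then
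\begin{equation}\label{eq:near}
H_m(p)=\min_{j\ne m}d(p_m\|p_j).
\end{equation}

\emph{Likelihood ratios.} For $m\ge2$, put $A_m=p_m/p_{m-1}$ and $B_m=(1-p_m)/(1-p_{m-1})$. The logarithmic mean $1/\kappa(A_m,B_m)$ lies strictly between $B_m$ and $(A_m+B_m)/2$. So there is a function $R_m(x)=\alpha+\beta e^{\theta x}$, with $\beta,\theta>0$, such that
\[
R_m(-1)=B_m,\qquad R_m(0)=1/\kappa(A_m,B_m),\qquad R_m(1)=A_m .
\]
Define $y_1=1$, \ $y_m=R_my_{m-1}$ for $m\ge2$, and $y_0(x)=y_2(-x)$. These functions are positive on $[-1,1]$, with $y_j(1)=2p_j$ and $y_j(-1)=2(1-p_j)$. Each $y_{j+1}/y_j$ has a positive derivative.

Now add $\eta x^{j+1}(1-x^2)$ to $y_j$. This leaves the values at $-1$, $0$ and $1$ unchanged, and for small $\eta$ it preserves the other properties. The Gram determinant of the new functions is a polynomial in $\eta$ with nonzero leading coefficient. We may thus assume that the $y_j$ are linearly independent.

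With $s_j=\log(p_j/(1-p_j))$, define
\begin{equation}\label{eq:ell}
\ell_m(x)=\nabla H_m(p)\cdot y(x)
=y_m(x)\sum_j\lambda^m_j\Big[s_m-s_j+\frac{p_j-p_m}{p_j(1-p_j)}\,\frac{y_j(x)}{y_m(x)}\Big].
\end{equation}
Every bracket has a positive derivative in $x$. Moreover $\ell_m(0)=0$ for every $m$. For $m\ge2$ this is the choice of $R_m(0)$. The case $m=0$ is the mirror image of $m=2$, and for $m=1$ the two brackets cancel.

\emph{Densities.} Let $\nu_k$ be the probability measure on $[-1,1]$ with density proportional to $\cosh(kx)$. As $k\to\infty$, it converges weakly to the uniform distribution on $\{-1,1\}$. Put $y_{jk}(x)=y_j(x)+\alpha_{jk}x+\beta_{jk}x^2$, where the coefficients solve
\[
\int_0^1y_{jk}\,d\nu_k=p_j,\qquad\int_{-1}^0y_{jk}\,d\nu_k=1-p_j .
\]
The matrix of this linear system has an invertible limit, and the residuals of $y_j$ tend to zero. Hence $\alpha_{jk},\beta_{jk}\to0$.

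For large $k$, the measures $d\PP_j=y_{jk}\,d\nu_k$ therefore have positive, analytic, linearly independent densities. Their likelihood ratios are strictly monotone and bounded uniformly in $k$. In particular, Assumption~\ref{ass:kl} and \eqref{eq:li} hold. Define $\ell_{mk}$ by \eqref{eq:ell} with $y_{jk}$ in place of $y_j$. Then $\ell_{mk}(0)=0$, and there is $b>0$ such that, for all large $k$,
\begin{equation}\label{eq:margin}
x\,\ell_{mk}(x)\ge bx^2\quad\text{on }[-1,1].
\end{equation}

\emph{Global optimality.} Write $z(E)=(\PP_j(E))_j$ and $E^*=(0,1]$, so that $z(E^*)=p$. We claim that, for large $k$, $H_m(z(E))\le H_m(p)$ for all $m$ and all measurable $E$. Otherwise, for some fixed $m$, there are sets $E_k$ with $H_m(z(E_k))>H_m(p)$ along a subsequence. We may assume that $2\nu_k(E_k\cap E^*)\to\alpha$ and $2\nu_k(E_k\setminus E^*)\to\beta$. Then
\[
z_j(E_k)\to z^\infty_j=\alpha p_j+\beta(1-p_j).
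\]
Because the likelihood ratios are bounded, $H_m(z^\infty)=\lim H_m(z(E_k))\ge H_m(p)$.

The vector $z^\infty$ arises by passing Bernoulli$(p_j)$ variables through one binary channel. The $p_j$ are distinct, so such a channel strictly reduces their divergences unless $(\alpha,\beta)$ is $(1,0)$ or $(0,1)$. After taking complements if necessary, we conclude that $e_k=\nu_k(E_k\triangle E^*)$ is positive and tends to zero. By Taylor's formula and \eqref{eq:margin}, for a constant $C$,
\[
H_m(z(E_k))-H_m(p)\le-b\int_{E_k\triangle E^*}|x|\,d\nu_k+Ce_k^2 .
\]
Let $\epsilon_k$ be the largest value of the density of $\nu_k$ on $[-1/2,1/2]$, so that $\epsilon_k\to0$. Put $t_k=\min\{1/2,e_k/(4\epsilon_k)\}$. Then $\nu_k([-t_k,t_k])\le e_k/2$, so the integral is at least $t_ke_k/2$. Since $t_k/e_k\to\infty$, the right side is eventually negative. This contradiction proves the claim.

For large $k$, the claim and \eqref{eq:near} give $I(m)\le H_m(p)=\min_{j\ne m}I(m,j;\phi^*)$. Thus $\phi^*$ is maximin for every $m$. The upper bound argument of Theorem~\ref{thm:risk}, with $\phi^*$ used at every step, gives the last assertion.
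\end{proof}

\subsection{Sharpness of Theorem~\ref{thm:price}}

We first approach the upper bound on a finite alphabet. Index the hypotheses modulo $M$. Take the letters $(j,i)$, with $j\in\mathbb Z_M$ and $1\le i\le l-1$, and one further letter $*$. For large $B$, put
\[
f_m(j,i)=\begin{cases}\exp(-B^{2i}),&m=j,\\ B^{1-2i},&m=j-1,\\ 1/(2Ml),&\text{otherwise.}\end{cases}
\]
The remaining mass, which is at least $1/2$, goes to $*$. Below, $M$ and $l$ are fixed and $B\to\infty$.

Consider the contribution of a nonempty cell $A$ to $I(j-1,j;\phi)$. It is at most $\PP_{j-1}(A)\log(1/\PP_j(A))$. If $A$ contains a letter not of the form $(j,i)$, then $\PP_j(A)\ge B^{-2l}$, and the contribution is at most $O(\log B)$. Otherwise, let $i$ be the least index occurring in $A$. The contribution is then at most $B^{1-2i}(1+O(B^{-2}))B^{2i}=B+o(1)$. Each cell is of this second kind for at most one $j$, and the cell containing $*$ is so for none. Hence, uniformly in $\phi$,
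\begin{equation}\label{eq:budget}
\sum_mI(m,m+1;\phi)\le(1+o(1))(l-1)B .
\end{equation}

Let $\phi^j$ give each letter $(j,i)$ its own cell. Then $I(j-1,j;\phi^j)\ge(l-1)B-O(1)$, while $I(m,j;\phi^j)\ge B^2/(2Ml)-O(1)$ for $m\notin\{j-1,j\}$. For hypothesis $m$, give weight $B^{-1/2}$ to each $\phi^j$ with $j\notin\{m,m+1\}$, and the remaining weight to $\phi^{m+1}$. This shows that
\begin{equation}\label{eq:each}
I(m)\ge(1-o(1))(l-1)B .
\end{equation}

To obtain full rank, let the sensor also observe an independent vector $X'\sim N(\eta e_m,\mathrm{Id})$ in $\RR^M$, where $e_m$ is a standard basis vector. The $M-1$ log-likelihood ratios then follow a finite mixture of nondegenerate normal laws, so the model has full rank. Bound \eqref{eq:each} still holds, because $X'$ can be ignored. Revealing $X'$ to the fusion center gives
\[
I(m,j;\phi)\le\eta^2+\EE_m\,I^\circ(m,j;\phi(\cdot,X')),
\]
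where $I^\circ$ refers to the finite model. For fixed $B$, the quantity $I^\circ$ is bounded, and the $M$ laws of $X'$ converge in total variation to a common law as $\eta\to0$. So \eqref{eq:budget} also holds if $\eta=\eta(B)$ is small enough.

By \eqref{eq:delay} and \eqref{eq:budget}, the $k$th smallest coordinate of any $T\in\mathcal T$ is at least $(1-o(1))k/((l-1)B)$. Among any $i$ hypotheses, at least $\lceil i/F\rceil$ attain $\min_vT^v_m$ at the same $v$. So the $i$th smallest of these minima is at least $(1-o(1))\lceil i/F\rceil/((l-1)B)$. With the uniform prior, \eqref{eq:each} now gives $\Gamma_F/\Gamma_M\ge\rho(M,F)-o(1)$.

For the lower bound, start with $M$ distinct Bernoulli distributions with parameters in $(0,1)$, and append the same vector $X'$. The model has full rank. The stationary quantizer that sends the Bernoulli variable loses only $\eta^2$ of each unquantized divergence. Hence $\Gamma_F/\Gamma_M\to1$ as $\eta\to0$. This completes the proof of Theorem~\ref{thm:price}. \qed

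\section{Conclusion}

The $M$ feedback messages of Wang and Mei's test are necessary in every model of full rank, and for normal means on the line with binary sensor messages. With $F$ messages the first-order Bayes risk is $\Gamma_F\,c|\log c|$, and the worst-case loss factor is $M^{-1}\sum_i\lceil i/F\rceil$. For every $M\ge3$ there are also smooth scalar models in which a fixed binary threshold is asymptotically Bayes.

Two questions remain. Our examples without feedback have likelihood ratios on a curve, while full rank requires dimension $M-1$, and we do not know how few messages can suffice in the dimensions between. Also, Theorem~\ref{thm:main} concerns the whole feedback sequence. We have proved a bound on each feedback symbol only for normal means on the line (Corollary~\ref{cor:step}).

\end{document}
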